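# The Price of Transitivity: Why Deep Transformers Fit Every Training Path and Still Fail to Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model trained on paths in a graph often cannot join them into new paths. The ALPINE study observed this in Transformers with up to six layers, but analyzed it only for two lookup tables under fixed attention. We prove such a limitation for the full architecture, with any constant depth, arbitrarily large width, and trainable attention, embeddings, nonlinear layers and normalization.

The cause is a gap in weight norm, where embeddings are measured per token. Take ALPINE's random acyclic graph on $n$ nodes with edge probability $\alpha\ln n/n$, $\alpha<1$. Any training set that uses each node polylogarithmically often can be fitted with polylogarithmic norm. Sampling valid paths for even an $n^{-c}$ fraction of the reachable pairs requires norm $n^c$. Hence, under even stretched-exponentially weak weight decay, every minimizer of the regularized next-token loss fits the data and has vanishing planning accuracy, although the data may reveal the whole graph. On a second graph, a minimizer trained on all paths with at most two edges is no better than a coin flip on paths with three.

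The main tool is a structure theorem: the logits of a norm-bounded Transformer can be recovered from short labels on its tokens, by a decoder that never sees the weights.

## 1 Introduction

Planning requires putting known steps together. Someone who knows a route from $s$ to $m$ and a route from $m$ to $t$ can travel from $s$ to $t$. Wang et al. [1] turned this into a test for language models. In their ALPINE framework, a Transformer is trained by next-token prediction on paths of a fixed graph and is then prompted with new source-target pairs. It does well when the reachability facts it needs were displayed in training. It does much worse when they must be deduced by transitivity, and extra layers or heads help little.

The theory in [1] concerns a simplified model whose logits are the sum of two lookup tables. There, an entry that is never observed can only decrease. This argument does not extend to a real Transformer, whose parameters are shared across pairs. Expressiveness is not the obstacle, since the weights can store the reachability matrix [1]. Nor is the loss alone, since a perfect planner has zero loss whenever paths are unique. This leaves the question:

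> *Why would a deep Transformer that has seen every edge, and has room for every answer, fail to combine what it knows?*

Our answer is that the consequences of the edges cost far more weight norm than the edges themselves, and fitting the data gives no reason to pay the difference.

**Our Contributions:** Theorem 1 shows that planning requires polynomially large norm at every constant depth and every width. For smooth or sparse activations, this holds even for operator norms. Theorem 2 shows that fitting the training paths is cheap. Theorem 5, our main conclusion, combines the two: all regularized minimizers fit the data and fail to plan, and the failure already occurs for pairs of degree 2 in the classification of [1]. Theorem 6 gives the same failure along several kinds of training trajectories.

The closest earlier bound [5] counts parameter bits, and becomes empty once the shared weights can hold the graph. Ours has no restriction on the number of parameters. Section 4 states the limits of the results, and Appendix A discusses related work.

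## 2 Preliminaries

Throughout, $n$ is large, "w.h.p." means with probability $1-o(1)$, and $\tilde O$ hides powers of $\ln n$.

### 2.1 Transformer Architecture, Loss Function and Norms

The tokens are the $n$ nodes, and the context length is $\ell=\lceil10\ln n\rceil+3$. The model has $L$ layers, $H$ heads and width $d$. Node $v$ has an input embedding $e_v$ and an output embedding $o_v$. On a prefix $u=(u_1,\dots,u_N)$, the states start as $x_i=e_{u_i}+\pi_i$, where $\pi_i$ is a positional embedding. Each layer, with its own parameters, performs

$$x_i\leftarrow x_i+\sum_{h=1}^H V_h\sum_{j\le i}\operatorname{softmax}_j\big(\varsigma\langle Q_hy_i,K_hy_j\rangle\big)\,y_j,\qquad y_j=\mathrm{LN}(x_j),$$

$$x_i\leftarrow x_i+W_2\,\varphi\big(W_1\mathrm{LN}(x_i)+b_1\big)+b_2 .$$

Here $V_h$ writes to the $h$-th block of $d/H$ coordinates, and there are $4d$ hidden neurons. Each normalization has its own $\gamma,\beta$ and is given by

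$$\mathrm{LN}(x)=\frac{(1+\gamma)\odot Px}{\sqrt{\epsilon+\kappa\|Px\|^2}}+\beta,$$

where $P$ subtracts the mean of the coordinates and $\epsilon>0$ is a fixed constant. We allow any $\varsigma,\kappa\in[0,1]$. The usual choices are $\varsigma=\sqrt{H/d}$ and $\kappa=1/d$. The logit of node $k$ is $f_\theta(u,k)=\langle o_k,\mathrm{LN}(x_N)\rangle$.

The activation $\varphi$ is either ReLU or *smooth*. Smooth means $\varphi(0)=0$, $|\varphi'|\le2$, $|\varphi''|\le1$ and $|\varphi-\mathrm{ReLU}|\le1$, as holds for GELU and SiLU.

As in the analysis of [1], the loss $\mathcal L(\theta)$ is the cross-entropy of the next-node predictions, which we average over the training set. It is at least $\mathcal L^*$, the empirical entropy of the next node given the prefix.

Weight decay penalizes

$$\|\theta\|^2=\frac1n\sum_v\big(\|e_v\|^2+\|o_v\|^2\big)+(\text{sum of squares of all other parameters}).$$

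The embedding tables are thus charged per token. Equivalently, this is ordinary weight decay in a model that multiplies both tables by $\sqrt n$.

We also use a smaller norm $\|\theta\|_*$. It is the maximum of the operator norms of the layer matrices, the lengths of the vectors $\pi_i,b_1,b_2,\beta,\gamma$, and the root-mean-square lengths of the $e_v$ and of the $o_v$. A Transformer is **$R$-bounded** if $\|\theta\|_*\le R$ and one of the following holds:

- **(a)** $\varphi$ is smooth.
- **(b)** $\varphi$ is ReLU, and on every prefix at most $R$ neurons are active per layer and position.
- **(c)** $\varphi$ is ReLU, and every $W_1,W_2$ has Frobenius norm at most $R$.

In particular, $\|\theta\|\le R$ always implies $R$-boundedness.

### 2.2 Path-Planning Datasets

A training path is written "$s\ t\ s\ a\ b\ \cdots\ t$", in at most $\ell$ tokens. At test time the model receives "$s\ t\ s$" and samples from the softmax of its logits until it emits $t$ or fills the context. It succeeds if it has written a valid path. Its *accuracy* is its success probability averaged over the test pairs. We use two graphs.

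**The random DAG.** As in [1], each edge $(i,j)$ with $1\le i<j\le n$ is present independently with probability $p$. We take $p=\alpha\ln n/n$ for a fixed $\alpha\in(0,1)$. The test pairs are all reachable pairs $s\ne t$. W.h.p. every path fits in the context, since the expected number of paths with $j$ edges is at most $n(np)^j/j!$.

A training set has *load* at most $\Delta$ if each node lies on at most $\Delta$ of its paths, counted with multiplicity. It may otherwise depend on the graph in any way. W.h.p. the set of all one-edge paths has load $O(\ln n)$, and this set determines the graph.

**The four-tier graph.** Let $n=5r^2$ and let $Y\in\{+,-\}^{r\times r}$ be uniformly random. The nodes are $s_{x,i}$, $a^\pm_{x,i}$, $m_{x,y}$ and $t_{y,i}$, for $x,y,i\in[r]$. The edges are

$$s_{x,i}\to a^{\pm}_{x,i},\qquad a^{Y_{xy}}_{x,i}\to m_{x,y},\qquad m_{x,y}\to t_{y,i}.$$

Paths in this graph are unique. The training set consists of all paths with one or two edges. The test pairs are all $(s_{x,i},t_{y,j})$, each joined by a three-edge path. These pairs have degree 2 in the sense of [1], the first degree at which the experiments there show a large drop in accuracy.

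## 3 Expressiveness and Learning Dynamics of Norm-Bounded Transformers

### 3.1 Expressiveness

**Theorem 1 (planning is expensive).** *Fix $L$ and $\alpha$. There is $c\in(0,1/80]$ with the following property. For any $L$-layer architecture with $H\le n^c$ and any width, w.h.p. over the graph, every $n^c$-bounded Transformer has accuracy*

$$\text{at most } n^{-c}\text{ on the random DAG},\qquad\text{at most }\tfrac12+n^{-c}\text{ on the four-tier graph}.\tag{1}$$

The weights may be chosen with full knowledge of the graph, and the two embedding tables may be tied.

**Theorem 2 (fitting is cheap).** *There is an absolute constant $C_0$ with the following property. Take any training set of load at most $\Delta$ in any DAG, or the training set of the four-tier graph, for which we put $\Delta=1$. If $d\ge H(\Delta\ln n)^{C_0}$, then for every $\mu\ge1$ there is $\theta$ with*

$$\|\theta\|\le\mu(\Delta\ln n)^{C_0},\qquad \mathcal L(\theta)\le\mathcal L^*+ne^{-\mu}.$$

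The proof is in Appendix D. Applied to one path for every reachable pair, Theorem 2 shows that near-perfect planners exist at polynomial width and norm. The price of planning is therefore $n^{\Theta(1)}$, while the price of knowing all edges is polylogarithmic.

To prove Theorem 1 we pass through labeling schemes. A *decoder* is any function that maps a sequence of bit strings to a real number. A model $f$ has a **$(b,\xi)$-labeling** under a decoder $\mathrm{Dec}$ if there are labels $\omega_v\in\{0,1\}^b$ and a set $B$ of at most $\xi n$ nodes such that

$$\big|f(u,k)-\mathrm{Dec}(\omega_{u_1},\dots,\omega_{u_N};\omega_k)\big|\le\xi$$

whenever $N\le\ell$ and $u_1,\dots,u_N,k\notin B$.

**Proposition 3 (structure).** *For each $L$ there is $C\ge1$ with the following property. Given an architecture, $R\ge1$ and $\xi\in(0,1)$, there is a single decoder under which every $R$-bounded Transformer has a $(b,\xi)$-labeling with $b\le(RH\ln n/\xi)^C$.*

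*Proof Sketch.* After a small change to the activation, a token can trigger only a few neurons. Following these neurons through the layers gives each token a short list of vectors. Every hidden state is a combination of the vectors listed by the tokens in the prefix. The forward pass then depends only on inner products among these vectors, which short sketches preserve. See Appendix B. ∎

**Proposition 4 (short labels cannot plan).** *Fix a decoder, $b\ge1$ and $\xi\le1/\ell$, independently of the graph. W.h.p., every model with a $(b,\xi)$-labeling has accuracy $\tilde O(bn^{-\alpha/4}+\xi)$ on the random DAG, and at most $\frac12+\sqrt{2b/r}+O(\xi)$ on the four-tier graph.*

*Proof Sketch.* The labels together can hold more bits than the graph, so a global count is useless. We split the test pairs into groups that each consult few labels but depend on many independent edges. A union bound over the labels then works within each group. See Appendix C. ∎

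*Proof of Theorem 1.* Take $c=\alpha/(80C)$, $R=n^c$ and $\xi=n^{-2c}$. Proposition 3 gives labels of at most $n^{\alpha/8}$ bits. Proposition 4 then gives (1). ∎

### 3.2 Learning Dynamics

We first describe the outcome of training when the optimization succeeds.

**Theorem 5 (main theorem).** *Fix $L$ and $\alpha$, and let $c$ be as in Theorem 1. There is $c'>0$ with the following property. Let $\Delta\le n^{c'}$, $H\le n^c$ and $d\ge H(\Delta\ln n)^{C_0}$. W.h.p. over the graph, the following holds for every training set of load at most $\Delta$ in the random DAG, and for the training set of the four-tier graph.*

*If $\exp(-n^{c'})\le\lambda\le1$ and $\theta$ minimizes $\mathcal L(\theta)+\lambda\|\theta\|^2$ up to an additive $\lambda$, then:*

1. *The model fits the data: $\mathcal L(\theta)\le\mathcal L^*+\lambda n^c$.*
2. *The model fails to plan: it satisfies (1) at every sampling temperature of at least $n^{-c/2}$.*

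*Proof.* Apply Theorem 2 with $\mu=\ln(n/\lambda)$ and compare objective values. For small enough $c'\le c$,

$$\big(\mathcal L(\theta)-\mathcal L^*\big)+\lambda\|\theta\|^2\le2\lambda+\lambda\mu^2(\Delta\ln n)^{2C_0}\le\lambda n^c .$$

Both terms on the left are nonnegative. This gives the first claim and $\|\theta\|\le n^{c/2}$. The temperature multiplies the output embeddings by at most $n^{c/2}$, so Theorem 1 applies. ∎

The training set in the random DAG contains at most $n\Delta$ predictions. So for $\lambda\le n^{-3}$, the model is within Kullback–Leibler divergence $1/n$ of the data at *every* training prefix. Its accuracy over all reachable pairs still tends to zero.

The next theorem does not assume that training converges.

**Theorem 6.** *In the setting of Theorem 1, w.h.p. the bounds (1) hold for every training set and every iterate of each of the following procedures.*

1. *Descent with weight decay. Any method, run for any time, that never increases $\mathcal L+\lambda\|\theta\|^2$, where $\lambda\ge n^{-c}$ and the initial value is at most $2\ln n$.*
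2. *Bounded updates. The activation is smooth, $\|\theta_0\|_*\le n^c/2$, and*
$$\theta_{\tau+1}=(1-\eta_\tau\lambda)\theta_\tau-\eta_\tau U_\tau,\qquad\|U_\tau\|_*\le1,$$
*with $\eta_\tau,\lambda\ge0$ and $\eta_\tau\lambda\le1$. Either $\lambda\ge n^{-c}$ or $\sum_\tau\eta_\tau\le n^c/2$.*
3. *Kernel training. The model is $f_0(u,k)+\langle w_k,\Phi(u)\rangle$, where $f_0$ and $\Phi$ are fixed independently of the graph and $\|\Phi(u)\|\le1$. Gradient descent on $\mathcal L$ starts from $w=0$ with loss at most $n^c$, and takes at most $n^{1+c}$ steps of size at most 1.*

Part 2 allows the standard $\mathcal N(0,1/d)$ initialization at any width, and spectrally normalized updates [18] computed from any objective. Part 3 has the form of the neural tangent limit [19].

*Proof.* In part 1, $\|\theta\|^2\le2n^c\ln n\le n^{2c}$. In part 2, the triangle inequality and induction give $\|\theta_\tau\|_*\le n^c$. Theorem 1 applies in both cases.

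In part 3, the loss is convex and 1-smooth in $w$. The descent inequality gives $\sum_\tau\eta_\tau\|\nabla\mathcal L\|^2\le2n^c$, and Cauchy–Schwarz gives $\sum_k\|w_k\|^2\le2n^{1+2c}$. Put $\xi=n^{-2c}$. All but $\xi n$ nodes have $\|w_k\|^2\le2n^{4c}$.

For such a node we use the classical perceptron argument. Start from $w'=0$. While some prefix has $|\langle w_k-w',\Phi(u)\rangle|>\xi$, add $\pm\xi\Phi(u)$ to $w'$, with the sign of that inner product. Each correction lowers $\|w_k-w'\|^2$ by at least $\xi^2$, so there are at most $2n^{8c}$ corrections. Label $k$ by its name and its list of signed prefixes. This takes at most $n^{\alpha/8}$ bits, and the decoder needs only $f_0$ and $\Phi$. Proposition 4 gives (1). ∎

## 4 Discussion and Future Work

**Practical Implications:** Under the hypotheses of Theorem 5, adding width does not remove the failure, and neither does any choice of training paths with load up to $n^{c'}$. Theorem 1 does not refer to an objective. Multi-token prediction and reinforcement learning can therefore solve these instances only by leaving the class of $n^c$-bounded models. Restarts help slowly, since $k$ attempts on the random DAG give accuracy at most $kn^{-c}$.

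**Limits of the Results:**

- The exponents are small and deteriorate with depth. The statements are asymptotic, and our random DAG is sparser than those in the experiments of [1].
- We treat sampling. Greedy decoding could exploit logit differences below $n^{-c}$, and we do not rule that out.
- Theorem 5 uses the per-token weighting of the embeddings. We have not proved it for the unweighted penalty, or for unregularized training of unbounded duration.
- A very wide model whose hidden states have $d$ coordinates of order one, with dense activations, is in general not $n^c$-bounded. We cover such models only in the kernel limit.

**Future Directions:** (a) The last three limits above are the main open cases. (b) Many structured graphs do have short routing labels, and it would be useful to know when training finds them. (c) A model that writes out a search brings new tokens, and hence new labels, into its context. This suggests a trade-off between weight norm and the length of a chain of thought.

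## References

[1] S. Wang, Y. Shen, S. Feng, H. Sun, S.-H. Teng, W. Chen. ALPINE: Unveiling the planning capability of autoregressive learning in language models. NeurIPS 2024.

[2] S. Wang et al. Benefits and pitfalls of reinforcement learning for language model planning: A theoretical perspective. arXiv:2509.22613.

[3] Q. Zhong et al. Understanding and enhancing the planning capability of language models via multi-token prediction. arXiv:2509.23186.

[4] S. Feng et al. Learning when to abort in Transformer planning: A mechanistic study. arXiv:2610.25300.

[5] S. Ravfogel, G. Yehudai, J. Bruna, A. Bietti. Geometric factual recall in Transformers. arXiv:2605.12426.

[6] S. Noroozizadeh, V. Nagarajan, E. Rosenfeld, S. Kumar. Deep sequence models tend to memorize geometrically; it is unclear why. arXiv:2510.26745.

[7] A. Roy, A. Saparov. Transformers can learn connectivity in some graphs but not others. arXiv:2509.22343.

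[8] C. Sanford et al. Understanding Transformer reasoning capabilities via graph algorithms. arXiv:2405.18512.

[9] X. Ma, S. Sojoudi. Transformers provably learn graph search: Training dynamics and the exponential power of depth. arXiv:2611.13594.

[10] S. Kannan, M. Naor, S. Rudich. Implicit representation of graphs. SIAM J. Discrete Math., 1992.

[11] C. Gavoille, D. Peleg, S. Pérennes, R. Raz. Distance labeling in graphs. J. Algorithms, 2004.

[12] E. Cohen, E. Halperin, H. Kaplan, U. Zwick. Reachability and distance queries via 2-hop labels. SIAM J. Comput., 2003.

[13] P. Fraigniaud, C. Gavoille. Local memory requirement of universal routing schemes. SPAA 1996.

[14] B. Edelman, S. Goel, S. Kakade, C. Zhang. Inductive biases and variable creation in self-attention mechanisms. ICML 2022.

[15] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT 2018.

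[16] A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. NeurIPS 2019.

[17] G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. NeurIPS 2022.

[18] T. Pethick et al. Training deep learning models with norm-constrained LMOs. ICML 2025.

[19] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS 2018.

[20] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.

[21] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math., 1984.

## Appendix A: Related Works

### A.1 Planning on a Memorized Graph

The task and the proposed limitation come from [1]. Under the assumption that logits depend only on the current and target nodes, [2] determines the loss minimizer on observed pairs and leaves it unconstrained on the others. Multi-token prediction is analyzed for a simplified model in [3]. A width lower bound for a one-hidden-layer detector of invalid steps appears in [4]. Experiments in [6, 7] show that Transformers do generalize on some structured graphs, which is compatible with lower bounds for random ones. In [8, 9] the graph is given in the prompt, so its transitive closure cannot be stored in the weights.

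The closest result is that of Ravfogel et al. [5]. They prove that errorless multi-hop recall needs many bits either in each embedding or in the shared weights. Their bound is vacuous once the shared weights can store the graph, and it does not identify the solution selected by an objective. Our Theorem 2 borrows their idea of placing facts in embeddings and selecting them with the feed-forward layer.

### A.2 Labeling Schemes

Labeling schemes go back to [10]. Hiding a large matrix among few terminals is a standard way to bound label length and routing memory from below [11, 12, 13], and the four-tier graph adapts this device. The bound for the random DAG must also handle randomized routing that depends on the whole history.

### A.3 Norm-Based Capacity

Width-independent bounds typically use Frobenius norms [15], or $(2,1)$-norms in the case of Transformers [14]. The value of smooth activations for spectral-norm bounds was recognized in [16, 17] for feed-forward networks. Proposition 3 needs a stronger, local conclusion: each logit depends only on short descriptions attached to the tokens involved. Its proof uses Maurey sampling [20] and random projection [21].

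## Appendix B: Proof of Proposition 3

Here "poly" means at most a power of $RH\ln n/\xi$ whose exponent depends only on $L$. All such bounds, and all thresholds below, are chosen uniformly over $R$-bounded Transformers.

Let $B$ contain the nodes for which $\|e_v\|$ or $\|o_v\|$ exceeds $R\sqrt{2/\xi}$. Then $|B|\le\xi n$. From now on, prefixes and candidates avoid $B$.

Measure a sequence of states by its largest Euclidean length. Each sublayer maps poly-bounded states to poly-bounded states and is poly-Lipschitz on them. Indeed, $x\mapsto x/\sqrt{\epsilon+\kappa\|x\|^2}$ is $\epsilon^{-1/2}$-Lipschitz, softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, and $\varphi$ is 2-Lipschitz with $\varphi(0)=0$. Induction over sublayers gives the following fact.

$(\star)$ Suppose each feed-forward map is replaced by one that satisfies such bounds and is within $\delta$ of it on the inputs arising in the old network. Then the logits change by at most $\mathrm{poly}\cdot\delta$.

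For neuron $j$, write $w_j$ for its row of $W_1$, $b_{1,j}$ for its bias, and $c_j$ for its column of $W_2$. Split $\varphi(z)=\varphi_0z+\psi(z)$, where $\varphi_0=\varphi'(0)$ in the smooth case and $\varphi_0=0$ for ReLU. Then $\psi$ is 4-Lipschitz and $\psi(0)=0$.

**Step 1: the nonlinear part has small $\ell_1$ norm.** We arrange that every pre-activation vector $z$ that arises satisfies

$$\|\psi(z)\|_1\le\mathrm{poly}.\tag{2}$$

In case (a), $\|\psi(z)\|_1\le\|z\|^2/2$. In case (b), $\|\psi(z)\|_1\le\sqrt R\,\|z\|$.

In case (c) we first sparsify each layer. Let $\rho_j=\|w_j\|^2+b_{1,j}^2+\|c_j\|^2$ and $\rho=\sum_j\rho_j\le3R^2$. If $\rho=0$ there is nothing to do. Otherwise draw $m$ neurons independently with probabilities $\rho_j/\rho$, and multiply the parameters of each by $\sqrt{\rho/(m\rho_j)}$. The new neurons again have total squared norm $\rho$, so their Lipschitz bounds do not depend on $m$.

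By homogeneity of ReLU, the new neurons' output on $y$ is an average of $m$ independent vectors. Each has the old output as its mean and has length at most $\rho\sqrt{1+\|y\|^2}$. At most $n^{\ell+1}$ inputs $y$ arise. By McDiarmid's inequality and a union bound, some draw has error at most $\mathrm{poly}/\sqrt m$ on all of them. By $(\star)$, some $m\le\mathrm{poly}$ changes the logits by at most $\xi/3$. Now (2) holds because $\|\psi(z)\|_1\le\sqrt m\,\|z\|$.

**Step 2: silencing weak neurons.** Replace $\psi$ by $\bar\psi=\operatorname{sign}(\psi)\max(|\psi|-\eta,0)$, which is also 4-Lipschitz. We have

$$\|\psi(z)-\bar\psi(z)\|^2\le\eta\|\psi(z)\|_1.$$

By (2) and $(\star)$, some $\eta\ge1/\mathrm{poly}$ changes the logits by at most $\xi/3$. We work with this modified network from now on. It satisfies

$$\bar\psi=0\ \text{ on }[-\eta/4,\eta/4],\qquad\|\bar\psi(z)\|_1\le16\|z\|^2/\eta.\tag{3}$$

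Its feed-forward map is

$$y\mapsto\varphi_0W_2W_1y+(\varphi_0W_2b_1+b_2)+\sum_j\bar\psi\big(\langle w_j,y\rangle+b_{1,j}\big)c_j.\tag{4}$$

**Step 3: a short list of vectors for each token.** Let $\mathcal M$ consist of $P$ and all matrices $\operatorname{diag}(1+\gamma)P$, $V_h$, $\varsigma K_h^\top Q_h$ and $W_2W_1$ of the network. For $v\notin B$ we build lists $\mathcal A_v^0\subseteq\dots\subseteq\mathcal A_v^{4L+1}$ of vectors, called *atoms*.

The list $\mathcal A_v^0$ contains $e_v$, $o_v$, and all the vectors $\pi_i$, $\beta$ and $\varphi_0W_2b_1+b_2$. For a threshold $\tau$ chosen below, set

$$J_v^{k+1}=\big\{\text{neurons }j:\ |b_{1,j}|>\tau\text{ or }|\langle w_j,x\rangle|>\tau\text{ for some }x\in\mathcal A_v^k\big\},$$

$$\mathcal A_v^{k+1}=\mathcal A_v^k\cup\{Mx:M\in\mathcal M,\ x\in\mathcal A_v^k\}\cup\{w_j,c_j:j\in J_v^{k+1}\}.$$

All atoms have length at most poly, with a bound independent of $\tau$. In a given layer, an atom $x$ contributes at most $\|W_1x\|^2/\tau^2$ neurons, and the biases contribute at most $\|b_1\|^2/\tau^2$. So the lists have poly size whenever $\tau\ge1/\mathrm{poly}$.

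Fix a prefix. Call a vector *$k$-simple* if it is a linear combination of atoms from the lists $\mathcal A^k_{u_i}$, whose coefficients have $\ell_1$ norm bounded by a poly that does not depend on $\tau$. We claim that the states after layer $l$ are $4l$-simple. The initial states are 0-simple, and each of the four operations in a layer raises the level by one:

- Normalization applies a matrix in $\mathcal M$, multiplies by a scalar of size at most $\epsilon^{-1/2}$, and adds an atom.
- Attention adds $H$ convex combinations, each multiplied by a matrix in $\mathcal M$.
- Suppose the input $y$ of (4) is $k$-simple, with coefficient norm at most $S$. A neuron outside $\bigcup_iJ^{k+1}_{u_i}$ has pre-activation of size at most $(S+1)\tau$. If $(S+1)\tau\le\eta/4$, it contributes zero by (3). The other neurons have $c_j$ in a list of level $k+1$, and (3) bounds the $\ell_1$ norm of their coefficients.

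The bounds $S$ produced by this recursion depend on $\eta$ but not on $\tau$. We can therefore fix $\tau\ge1/\mathrm{poly}$ so that $(S+1)\tau\le\eta/4$ in all layers. This proves the claim.

**Step 4: running the network on coefficients.** Give a common numbering to the at most $n\cdot\mathrm{poly}$ neurons that occur in some $J_v^k$. The *skeleton* of $v$ records the following discrete data:

- the places of the initial atoms in its list;
- for each $x\in\mathcal A_v^{4L}$ and $M\in\mathcal M$, the place of $Mx$;
- for each neuron in each $J_v^k$, its number, its layer, and the places of $w_j$ and $c_j$.

This takes poly bits. Let $G$ be the Gram matrix of the atoms of $u_1,\dots,u_N$ and of the candidate node.

The coefficients in Step 3 can be computed from the skeletons, from $G$, and from the biases of the listed neurons. Applying a matrix in $\mathcal M$ only moves coefficients to other places. The numbers $\|Px\|^2$, the attention scores, the products $\langle w_j,y\rangle$ and the final logit are inner products of combinations of atoms. The common numbering lets us count each neuron once.

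So, for fixed skeletons, the logit is a function $\Psi$ of $G$ and the listed biases, and $\Psi$ does not otherwise depend on the weights. Extend $\Psi$ to arbitrary real inputs by replacing the computed value of $\|Px\|^2$ by its positive part.

Then $\Psi$ is a composition of $O(L)$ maps between spaces of poly dimension. Each map is polynomial of bounded degree with poly-bounded coefficients, or applies softmax, $\bar\psi$, or $z\mapsto(\epsilon+\kappa z_+)^{-1/2}$ to some coordinates. On a sup-norm ball of poly radius, each has poly-bounded values and Lipschitz constant. Hence there is $\delta\ge1/\mathrm{poly}$ such that changing every input of $\Psi$ by at most $\delta$ changes the logit by at most $\xi/3$.

**Step 5: the labels.** We use the Johnson–Lindenstrauss lemma in the following form. Any $m$ vectors of length at most $A$ have a linear image in dimension $O(A^4\delta^{-2}\ln m)$ that preserves all inner products within $\delta/2$.

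Apply it to the atoms of all nodes at once. Round the images and the listed biases so that the total error in each input of $\Psi$ is at most $\delta$. The label of $v$ consists of its skeleton, its rounded biases and the rounded images of its atoms, padded to a common length $b\le\mathrm{poly}$. The decoder forms the inner products and evaluates $\Psi$. The three errors sum to at most $\xi$. ∎

## Appendix C: Proof of Proposition 4

Both parts use one observation. Restricting a softmax to a subset of the candidates can only raise their probabilities. Changing the logits by at most $\xi$ then changes these probabilities by a factor of at most $e^{2\xi}$.

### C.1 The Four-Tier Graph

Fix $i,j$ and an assignment $\omega$ of labels to the $4r$ nodes $s_{x,i},a^\pm_{x,i},t_{y,j}$. On the prompt for $(s_{x,i},t_{y,j})$, let $q_\omega(\pm\mid x,y)$ be the softmax of the decoder's values for the two nodes $a^\pm_{x,i}$.

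The $r^2$ variables $q_\omega(Y_{xy}\mid x,y)$ are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality, their average exceeds $\frac12+\sqrt{2b/r}$ with probability at most $e^{-4br}$. There are $2^{4br}$ assignments. They give the same functions $q_\omega$ for all $i,j$, because the decoder sees only labels. So w.h.p. the bound holds for all assignments and all $i,j$.

The model can succeed only by moving first to $a^{Y_{xy}}_{x,i}$. Unless the source, the target or one of the two candidates lies in $B$, this has probability at most $e^{2\xi}q_\omega(Y_{xy}\mid x,y)$. Each node of $B$ affects at most $r^2$ of the $r^4$ test pairs, so the affected fraction is at most $5\xi$. Averaging over $i,j$ proves the bound.

### C.2 The Random DAG

Each node counts as its own ancestor and descendant.

**Growth of reachable sets.** Fix a node $v$ and a set $I$ of $m$ later nodes. Let $X_m$ count the descendants of $v$ in the subgraph induced on $\{v\}\cup I$. Reveal the nodes of $I$ in order. At each step the count $X$ grows by one with probability $1-(1-p)^X\le pX$. The expectation of $X(X+1)\cdots(X+k-1)$ is therefore multiplied by at most $1+kp$, so

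$$\mathbb E X_m^k\le k!\,e^{kpm}.\tag{5}$$

Put $\Lambda=e^3\lceil\ln n\rceil$. Markov's inequality with $k=\lceil\ln n\rceil$ gives

$$\Pr\big[X_m>\Lambda e^{pm}\big]\le n^{-3}.\tag{6}$$

The same holds for ancestors. We apply (6) only $O(n)$ times, so w.h.p. all the resulting bounds hold together.

**The number of test pairs.** Since $1-(1-p)^X\ge pX-p^2X^2/2$, inequality (5) gives $\mathbb EX_{m+1}\ge(1+p)\mathbb EX_m-p^2e^{2pm}$. Hence, uniformly for $m\le n$,

$$\mathbb EX_m\ge(1+p)^m-pe^{2pm}=(1-o(1))e^{pm},$$

where we used $\alpha<1$. Summing over sources, the number $Z$ of reachable pairs has mean at least $(1-o(1))n^\alpha/p$.

Changing the edge $(u,v)$ changes $Z$ by at most the number of ancestors of $u$ times the number of descendants of $v$. These two numbers are independent. The Efron–Stein inequality and (5) give $\operatorname{Var}Z\le4pn^{2+2\alpha}=o((\mathbb EZ)^2)$. So w.h.p.

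$$Z\ge\frac{n^{1+\alpha}}{2\ln n}.\tag{7}$$

**Pairs that we discard.** Put $D=n^{\alpha/4}$, and split the nodes into $I_1=[1,n/4]$, $I_2=(n/4,n/2]$ and $I_3=(n/2,n]$. We ignore rounding, which affects the bounds by factors $1+o(1)$.

By (6), only $\tilde O(nD^3)$ reachable pairs have $s\notin I_1$ or $t\notin I_3$. Also by (6), each node lies on a path for at most $\Lambda^2n^\alpha$ pairs. Hence, for every set $B$ of at most $\xi n$ nodes, only $\tilde O(\xi n^{1+\alpha})$ pairs have a path that meets $B$.

By (7), it remains to prove the following. Summed over $s\in I_1$ and $t\in I_3$, the probability of generating a valid path that avoids $B$ is $\tilde O(bnD^3)$.

**Grouping the remaining pairs.** Call an edge *crossing* if it goes from $I_1\cup I_2$ to $I_3$. For $w\in I_1$, let $\mathrm{Out}(w)$ be its set of descendants in the subgraph induced on $\{w\}\cup I_2$. For $t\in I_3$, let $\mathrm{In}(t)$ be its set of ancestors in $I_3$. Condition on all non-crossing edges. By (6) we may assume:

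- each $w\in I_1$ has at most $\Lambda D$ descendants in $I_1$, and $|\mathrm{Out}(w)|\le\Lambda D$;
- each node of $I_1\cup I_2$ has at most $\Lambda D^2$ ancestors;
- each $t\in I_3$ has at most $\Lambda D^2$ descendants, and $|\mathrm{In}(t)|\le\Lambda D^2$.

None of these conditions involves a crossing edge. The indicators $A_{uv}$ of the crossing edges therefore remain independent with mean $p$.

We use the Chernoff bound in the following form. A sum of independent variables in $[0,M]$ exceeds $x$ with probability at most $2^{-x/M}$, provided that $x$ is at least six times its mean.

Partition each of $I_1$ and $I_3$ into $\lceil D^2\rceil$ classes, so that:

- every class has at most $6n/D^2$ nodes;
- each node of $I_1\cup I_2$ has at most $6\Lambda$ ancestors in any class;
- each node of $I_3$ has at most $6\Lambda$ descendants in any class.

A uniformly random partition has these properties w.h.p., by the Chernoff bound. Fix one that depends only on the non-crossing edges.

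**One pair of classes.** Fix classes $S\subseteq I_1$ and $T\subseteq I_3$. Let $U$ consist of $T$ and all descendants of $S$ in $I_1$. Then $|U|=\tilde O(n/D)$. Fix an assignment $\omega:U\to\{0,1\}^b\cup\{\bot\}$, where $\bot$ marks membership in $B$.

For unmarked $s\in S$ and $t\in T$, define a walk from the prefix "$s\ t\ s$". It chooses among the unmarked out-neighbors in $I_1$ of its current node, using the softmax of the decoder's values. It stops when there are none or the context is full. Let $q_\omega(s,t,w)$ be the probability that it visits $w$, and set $q_\omega=0$ if $s$ or $t$ is marked. These numbers do not depend on the crossing edges, and $\sum_wq_\omega(s,t,w)\le\ell$.

Consider any model whose labeling restricts to $\omega$. Its output begins with a $B$-avoiding path from $s$ to $w\in I_1$ with probability at most $e^{2\xi\ell}q_\omega(s,t,w)\le e^2q_\omega(s,t,w)$. A valid path to $t$ has a last node $w$ in $I_1$, and it uses a crossing edge from $\mathrm{Out}(w)$ to $\mathrm{In}(t)$. So the model's total probability of a $B$-avoiding success on $S\times T$ is at most $e^2\sum_{u,v}c_{uv}A_{uv}$, where

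$$c_{uv}=\sum_{s\in S,\ t\in T,\ w\in I_1}q_\omega(s,t,w)\,\mathbf 1[u\in\mathrm{Out}(w)]\,\mathbf 1[v\in\mathrm{In}(t)].$$

A nonzero term requires $s$ to be an ancestor of $u$ and $t$ to be a descendant of $v$. Hence $c_{uv}\le M:=36\Lambda^2\ell$. The mean of $\sum c_{uv}A_{uv}$ is at most

$$p\,|S||T|\cdot\ell\cdot\Lambda D\cdot\Lambda D^2=\tilde O(n/D).$$

Apply the Chernoff bound with $x$ equal to six times this quantity plus $M\big((b+1)|U|+3\log_2n\big)$. Then $x=\tilde O(bn/D)$, and the failure probability is at most $2^{-(b+1)|U|}n^{-3}$. A union bound covers all assignments $\omega$ and all $O(D^4)$ pairs of classes. Summing over the pairs of classes gives $\tilde O(bnD^3)$, as required. ∎

## Appendix D: Proof of Theorem 2

We first show that one layer can evaluate threshold gates on the bag of tokens in a prefix.

**Lemma 7.** *Let $K\ge\ell$ and give each node a vector $z_v\in\{0,1\}^K$. For a prefix $u$ of length $N$, put $X(u)=\sum_iz_{u_i}$ and*

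$$F(u)=\sum_{g=1}^K\mathbf 1[N=N_g]\ \mathrm{ReLU}\big(\langle w_g,X(u)\rangle-\vartheta_g\big)\,y_g\in\mathbb R^K,$$

*where $N_g\le\ell$ and all entries of $w_g,\vartheta_g,y_g$ have absolute value at most $K$. Let $\delta\in(0,1)$ and $d\ge6KH$. The parameters other than the $o_k$ can be chosen with norm $(K/\delta)^{O(1)}$ so that the final normalized state is*

$$h(u)=\nu(u)\big(F(u)+\mathrm{err}(u)\big),\qquad\|\mathrm{err}(u)\|\le\delta,\qquad\nu(u)\ge(\delta/K)^{O(1)}.$$

*Here $\mathbb R^K$ is identified isometrically with a subspace of $\mathbb R^d$.*

*Proof.* Work inside the coordinates written by the first head, in the subspace orthogonal to the all-ones vector. There $P$ is the identity. Choose four orthogonal blocks of dimensions $K+1$, $\ell$, $K$ and $K$. All parameters not mentioned below are zero, so the later layers act as the identity.

Put $z_v$ in block 1, with a padding coordinate that makes $\|e_v\|^2=K$. Let $\pi_i$ be the $i$-th unit vector of block 2. The first normalization then multiplies by a known constant. Attention is uniform, so a value matrix of norm $K^{O(1)}$ writes $X(u)/N$ to block 3. The second normalization multiplies by some $\sigma(u)\in[K^{-O(1)},\epsilon^{-1/2}]$.

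The constant 1 and the indicator $\mathbf 1[N\ne N_g]$ are linear functions of block 2. For a parameter $A\ge1$, we can therefore give neuron $g$ the pre-activation

$$A\sigma(u)\Big(N_g\langle w_g,X(u)/N\rangle-\vartheta_g-2K^3\,\mathbf 1[N\ne N_g]\Big)$$

and the output vector $y_g$ in block 4. The pre-activation is nonpositive when $N\ne N_g$. Since $|\varphi-\mathrm{ReLU}|\le1$, the resulting state is $A\sigma(u)F(u)$ plus a vector whose length is $K^{O(1)}$, uniformly in $A$. Take $A=K^{O(1)}/\delta$. The final normalization multiplies by a scalar of at least $(\delta/K)^{O(1)}$. ∎

### D.1 Training Sets of Bounded Load

A *training prefix* is one on which a next-node prediction is scored. There are at most $n\Delta$ of them. A training prefix of length $N$ has $N-1$ distinct nodes, and these are totally ordered by reachability. Since the graph is acyclic, the set of nodes determines the prefix.

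**Codes and colors.** Give each training prefix $u$ a code $\zeta(u)\in\{\pm1\}^q$, such that distinct prefixes have $|\langle\zeta(u),\zeta(u')\rangle|\le q/(40\Delta)$. Random codes achieve this with $q=O(\Delta^2\ln(n\Delta))$.

Each training prefix shares a node with at most $\Delta\ell^2$ training prefixes. Color them greedily with $\Delta^2\ell^4+1$ colors, so that two distinct prefixes get different colors whenever some training prefix shares a node with both.

**Features.** Create a coordinate for each tuple $(\chi,N,j,\sigma)$ with $j\in[q]$ and $\sigma=\pm1$. Set it to 1 in $z_v$ if $v$ occurs in a training prefix $u$ of color $\chi$ and length $N$ with $\zeta(u)_j=\sigma$. Attach to it the gate

$$\mathbf 1[\text{length}=N]\ \mathrm{ReLU}\big(X_{(\chi,N,j,\sigma)}-(N-1)\big),$$

whose output vector is $\sigma$ times the $j$-th unit vector.

On a training prefix $u$ of length $N$, this gate equals 1 if every token of $u$ has the coordinate set, and 0 otherwise. Suppose it equals 1. The prefixes that set the coordinate for these tokens all have color $\chi$ and all meet $u$, so they are one prefix $u'$. This prefix has length $N$ and contains every node of $u$, so $u'=u$. Conversely, the gates belonging to $u$ all fire. Thus $F(u)=\zeta(u)$.

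Apply Lemma 7 with $K=(\Delta\ln n)^{O(1)}$ and $\delta=1/(200\Delta)$. The unit vector $\hat h(u)=h(u)/\|h(u)\|$ is within $2\delta$ of $\zeta(u)/\sqrt q$. So distinct training prefixes satisfy $|\langle\hat h(u),\hat h(u')\rangle|\le1/(10\Delta)$. Moreover, $\|h(u)\|\ge\nu_0$ for some $\nu_0=(\Delta\ln n)^{-O(1)}$.

**Output embeddings.** Let $\hat p(k\mid u)$ be the empirical next-node distribution. Its nonzero values are at least $1/\Delta$. The set $\mathcal P_k=\{u:\hat p(k\mid u)>0\}$ has at most $\Delta$ elements. Put $\Gamma=2(\mu+\ln\Delta)/\nu_0$, and choose $o_k=\sum_{u\in\mathcal P_k}a_u\hat h(u)$ to solve

$$\langle o_k,\hat h(u)\rangle=\Gamma+\frac{\ln\hat p(k\mid u)}{\|h(u)\|}\qquad(u\in\mathcal P_k).$$

The right-hand sides lie in $[0,\Gamma]$. The matrix of this system is the identity plus a matrix with absolute row sums at most $1/10$. Hence a solution exists with $|a_u|\le10\Gamma/9$. It follows that $\|o_k\|\le2\Delta\Gamma$, and that $|\langle o_k,\hat h(u)\rangle|\le\Gamma/9$ for training prefixes $u\notin\mathcal P_k$.

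At a training prefix $u$, each observed continuation $k$ now has logit exactly $\|h(u)\|\Gamma+\ln\hat p(k\mid u)$. Every other node has logit at most $\|h(u)\|\Gamma-\mu$. The excess loss is therefore at most $\ln(1+ne^{-\mu})\le ne^{-\mu}$, and $\|\theta\|\le\mu(\Delta\ln n)^{O(1)}$.

### D.2 The Four-Tier Graph

Name the nodes $s_{x,i}$, $a^\sigma_{x,i}$, $m_{x,y}$ and $t_{y,i}$ by the tuples

$$(1,x,i,+),\qquad(2,x,i,\sigma),\qquad(3,x,y,Y_{xy}),\qquad(4,y,i,+).$$

Write each field in binary and replace each bit by 01 or 10. This gives distinct vectors $\zeta(v)\in\{0,1\}^q$ of equal weight, with $q=O(\ln n)$. Let $z_v$ consist of the indicator of the tier of $v$, followed by $\zeta(v)$ in a block reserved for that tier.

A training prefix contains at most one distinct node from each tier. So $X(u)$ displays the vector $\tau(u)$ of tier counts, together with the names of these nodes multiplied by their counts. The next node is the target, with two exceptions:

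- from $s_{x,i}$ toward $m_{x,y}$, it is $(2,x,i,Y_{xy})$;
- from $a^\sigma_{x,i}$ toward $t_{y,j}$, it is $(3,x,y,\sigma)$.

In every case, given $\tau(u)=\tau$, each coordinate of the next node's name is a constant or a copy of a displayed coordinate. It is thus an affine function $A_{\tau,j}(X)$, whose value on any training prefix is at most 2. For each possible $\tau$ and each coordinate $j$, use the gate

$$\mathbf 1\big[N=\|\tau\|_1\big]\ \mathrm{ReLU}\Big(3\big(\langle\tau,\tau(u)\rangle-\|\tau\|^2\big)+A_{\tau,j}(X)\Big),$$

with the $j$-th unit vector as its output.

Count vectors of training prefixes of equal length have equal Euclidean norm, since their nonzero entries are $(2,1)$ or $(2,1,1)$. So among these prefixes the first term is 0 if $\tau(u)=\tau$, and at most $-3$ otherwise. Hence $F(u)$ is the name of the next node.

Apply Lemma 7 with $K=O(\ln n)$ and $\delta=1/(4\sqrt q)$. Let $\nu_0$ be its lower bound on $\nu(u)$, and put $o_k=(2\mu/\nu_0)\zeta(k)$. The inner product of a name with itself exceeds its inner product with any other name by at least 1. The error term reduces this gap by at most $2\delta\sqrt q=1/2$. The correct logit therefore exceeds all others by at least $\mu$. The loss is at most $ne^{-\mu}$, and $\|\theta\|\le\mu(\ln n)^{O(1)}$. ∎
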